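# The natural extension of a credal network under d-separation: a finite recursion and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest credal set that is compatible with a credal network and turns every d-separation into an epistemic independence. Variables take finitely many values, and local probabilities are strictly positive. Bronevich and Rozenberg identified this set with the main natural extension, but the identification fails for a chain of three nodes. We give an exact finite recursion for the set. It holds on all graphs with at most four nodes, and on a class of graphs of arbitrary size that includes transitive graphs and rooted forests of height two. On these graphs, local polytopes yield a polytope. The bound of four nodes is sharp: for a chain of five nodes with rational local polytopes, the set need not be semialgebraic, and exact inference in it is undecidable.

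**Keywords.** Credal networks, d-separation, epistemic independence, natural extension, undecidability

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph and one conditional distribution for each node. Conditional independences can be read from the graph alone, by the criterion of d-separation [10]. In a credal network [3], the conditional distributions are replaced by convex sets. The joint model is then no longer unique, and one would like to choose it so that d-separation keeps its meaning.

One such choice is the strong extension, in which every d-separation gives an epistemic independence [3]. The most cautious choice is the largest credal set with this property, called the *natural extension under d-separation*. Cozman [4] showed that the local Markov condition for epistemic independence does not guarantee d-separation, and mentioned the option of imposing it outright.

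Bronevich and Rozenberg [1] asked for an analytical expression for this largest set. Their main theorem says that it equals the *main natural extension*, an intersection of sequential extensions over all orders consistent with the graph. However, the main natural extension is the irrelevant natural extension of [3, 6]. That model satisfies an asymmetric form of d-separation [6], and the failure of the symmetric form was observed for trees in [7]. So this part of the theorem of [1] does not hold as stated (see Example 4.1), and three problems remain:

1. Which constraints must be added to the main natural extension to obtain the natural extension under d-separation?
2. For which graphs do finitely many linear constraints suffice?
3. Can inferences always be computed exactly?

We treat these problems for finite variables and strictly positive local probabilities. Call a node *screening* if it has a parent and a child that are not adjacent. The formula of [1] can hold for all local sets only if no node is screening. Theorem 5.1 gives a correct finite formula whenever screening nodes with a common ancestor have the same parents, and also for every graph with at most four nodes.

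Theorem 6.1 shows that this cannot be extended to all graphs: a chain of five nodes can encode the maximal invariant subset of any rational polytope under finitely many rational affine maps. This answers the third problem negatively, and it rules out a general semialgebraic expression of the kind sought in [1]. It also settles the second problem for chains, where the answer is "at most four nodes". We do not classify all graphs.

Sections 2 and 3 fix the notions of separation and independence. Section 4 introduces the extensions and proves an embedding lemma for subnetworks. Section 5 derives the recursion, and Section 6 treats the chain of five nodes. Section 7 contains concluding remarks.

## 2. Bayesian networks

Let $G$ be a directed acyclic graph whose nodes $v\in V$ are random variables with finitely many values. We write $pa(v)$ for the parents of $v$, and $nd(v)$ for the nodes other than $v$ that are not its descendants. The *family* of $v$ is $\{v\}\cup pa(v)$. Every node counts as its own ancestor. The set of ancestors of $S$ is $An(S)$, and $S$ is *ancestral* if $An(S)=S$. Instantiations of sets $S,A,B,C$ are denoted by $x_S,a,b,c$.

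A *Bayesian network* on $G$ is a distribution $q(x)=\prod_v q_v(x_v|x_{pa(v)})$. If $B$ and $C$ are d-separated by $A$, then $q(B|a,c)=q(B|a)$ [10]. We record a d-separation as an ordered triple $(B,C|A)$ of disjoint sets, so its mirror image $(C,B|A)$ is a second triple.

**Definition 2.1.** A triple $(B,C|A)$ is a *cut* if $A\cup B\cup C$ is ancestral and no node of this union has a family that meets both $B$ and $C$. A triple $(B',C'|A')$ is a *consequence* of $(B,C|A)$ if $B'\subseteq B$, $C'\subseteq C$ and $A\subseteq A'\subseteq A\cup B\cup C$.

We use the moralization criterion [8] in the following form: $(B,C|A)$ is a d-separation iff there is a cut $(B',C'|A)$ with $B\subseteq B'$ and $C\subseteq C'$. In particular, every d-separation is a consequence of a cut.

**Example 2.1.** In a chain, d-separation is ordinary separation. Enlarge $B$ and $C$ to cover $V\setminus A$. Then, as long as possible, move a node of $A$ with no neighbour in $C$ to $B$, or a node of $A$ with no neighbour in $B$ to $C$. At the end, each node of $A$ has one neighbour in $B$ and one in $C$. For at most four nodes, $A$ is then a single interior node. For the chain $U\to W\to X\to Y\to Z$, all d-separations are consequences of

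$$(U,XYZ|W),\quad (UW,YZ|X),\quad (UWX,Z|Y),\quad (X,UZ|WY) \tag{1}$$

and their mirror images.

**Definition 2.2.** A node $w$ is *screening* if there are arcs $u\to w\to v$ with $u\notin pa(v)$. The class $\mathcal S$ consists of the graphs in which any two screening nodes with a common ancestor have the same parents.

The class $\mathcal S$ is closed under induced subgraphs. It contains the transitive graphs, which have no screening nodes, and the rooted forests whose directed paths have at most two arcs. It also contains every graph with three layers, arcs only from one layer to the next, and equal or disjoint parent sets in the middle layer.

## 3. Independence for credal sets

A *credal set* is a nonempty compact convex set $\mathbf M$ of strictly positive distributions. Put $\mathbf M(B|a)=\{p(B|a):p\in\mathbf M\}$. A positive linear map followed by normalization sends segments onto segments. Hence $\mathbf M(B|a)$ is a credal set, and it is a polytope if $\mathbf M$ is.

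We say that $\mathbf M$ *satisfies* $(B,C|A)$ if $\mathbf M(B|a,c)=\mathbf M(B|a)$ for all $a,c$. This is epistemic irrelevance [11]. Satisfying the mirror image as well is epistemic independence. The next lemma contains the known rules of decomposition and weak union [5].

**Lemma 3.1.** *Suppose that $\mathbf M(B|a,c)\subseteq\mathbf M(B|a)$ for all $a,c$. Then:*

*a) if $p\in\mathbf M$ and $p(B|a)$ is an extreme point of $\mathbf M(B|a)$, then $p(B|a,e)=p(B|a)$ for every instantiation $e$ of a subset of $C$;*

*b) $\mathbf M$ satisfies $(B,C|A)$ and all its consequences.*

*Proof.* The distribution $p(B|a)$ is a mixture, with positive weights, of the distributions $p(B|a,c)\in\mathbf M(B|a)$. If it is extreme, they all coincide with it. This gives a).

By mixing, $\mathbf M(B|a,e)\subseteq\mathbf M(B|a)$. By a), the left side contains all extreme points of the right side, so the two sets are equal. For a consequence $(B',C'|A')$, use this equality with $e$ instantiating $A'\cap C$, and with $e$ instantiating $(A'\cap C)\cup C'$. Then condition on $A'\cap B$ and marginalize to $B'$. ∎

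## 4. Credal networks and their extensions

A *credal network* on $G$ assigns a credal set $\mathbf K_v(x_{pa(v)})$ to every node and every instantiation of its parents. We denote the network also by $G$. A Bayesian network is *compatible* with it if its factors lie in these sets.

For an order consistent with $G$, the sequential extension of [1] requires the distribution of each $v$, given its predecessors, to lie in $\mathbf K_v(x_{pa(v)})$. The predecessors of $v$ lie between $pa(v)$ and $nd(v)$, and for some order they are all of $nd(v)$. By convexity, the intersection over all orders, that is, the main natural extension, is

$$\mathbf N=\{p:\ p(v|x_{nd(v)})\in\mathbf K_v(x_{pa(v)})\text{ for all }v\text{ and }x_{nd(v)}\}.$$

Every credal set that respects the local sets and satisfies all d-separations lies in $\mathbf N$.

**Example 4.1** (cf. [7]). Suppose $u\to w\to v$ and $u\notin pa(v)$. Let all variables be binary. Let the local sets of $v$ be given by $1/4\le r(1)\le 3/4$, and let all other local sets contain only the uniform distribution. Every $p\in\mathbf N$ is uniform on $nd(v)$, so $\mathbf N(u|x_{pa(v)})$ is a singleton.

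Now let the variables other than $v$ be independent and uniform, and let $v$ copy $u$ with probability $3/4$. This distribution lies in $\mathbf N$, but under it $u$ is not uniform given $pa(v)$ and $v$. So $\mathbf N$ violates the d-separation $(u,v|pa(v))$.

A *witness* for $p$, $(B,C|A)$, $a$, $c$ is a distribution $p'$ with $p'(B|a)=p(B|a,c)$. The next proposition is a routine argument about greatest fixed points.

**Proposition 4.1.** *a) There is a largest credal set $\mathbf D=\mathbf D(G)\subseteq\mathbf N$ satisfying all d-separations. It contains all compatible Bayesian networks.*

*b) Let $\mathcal C$ be a family of d-separations of which all others are consequences, and let $\mathbf M$ be any subset of $\mathbf N$. If every $p\in\mathbf M$ has witnesses in $\mathbf M\cup\mathbf D$ for all triples of $\mathcal C$ and all $a,c$, then $\mathbf M\subseteq\mathbf D$.*

*c) Put $\mathbf N_0=\mathbf N$, and let $\mathbf N_{k+1}$ consist of those $p\in\mathbf N_k$ that have witnesses in $\mathbf N_k$ for all d-separations. Then $\mathbf D=\bigcap_k\mathbf N_k$.*

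*Proof.* Call a subset of $\mathbf N$ *supported* if its elements have witnesses in it for all triples of $\mathcal C$. This property passes to unions and convex hulls, and by compactness to closures. By Lemma 3.1, a credal set is supported iff it satisfies all d-separations. A compatible Bayesian network is its own witness. So the closed convex hull of all supported sets is the set $\mathbf D$ of a). In b), the set $\mathbf M\cup\mathbf D$ is supported. In c), induction gives $\mathbf D\subseteq\mathbf N_k$, and the intersection is supported by compactness. ∎

The set $\mathbf D$ is the natural extension under d-separation. If the local sets are polytopes, so is every $\mathbf N_k$. Indeed, the condition that $p(B|a,c)$ lie in a given polytope is a finite system of linear inequalities in $p$.

For $H\subseteq V$, let $z$ instantiate at least the parents of $H$ that lie outside $H$. We write $G^z[H]$ for the network induced on $H$, with these parents fixed at $z$. If $H$ is ancestral, we omit $z$. For the irrelevant natural extension, reductions to subnetworks are developed in [6]. For $\mathbf D$ we need the following construction.

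**Lemma 4.1.** *Suppose that no node of $H$ with a parent outside $H$ is screening. Fix $z$ and a compatible Bayesian network $q$. Let $J(x)$ be the set of those $v\in H$ whose parents outside $H$ take in $x$ the values given by $z$. Then, for every $\ell\in\mathbf D(G^z[H])$, the function*

$$p_\ell(x)=\ell(x_{J(x)})\prod_{v\notin J(x)}q_v(x_v|x_{pa(v)})$$

*belongs to $\mathbf D(G)$. Here $\ell(x_J)$ denotes a marginal probability.*

*Proof.* By assumption,

$$\text{if }h\in H\text{ has a parent }w\notin H,\text{ then }w\text{ is a parent of every child of }h. \tag{2}$$

Hence $J=J(x)$ is ancestral in the subgraph on $H$. Whether $v\in J$ depends only on $x_{pa(v)}$. Summing out childless nodes one at a time therefore gives, for every ancestral $Y$,

$$p_\ell(x_Y)=\ell(x_{J\cap Y})\prod_{v\in Y\setminus J}q_v(x_v|x_{pa(v)}). \tag{3}$$

In particular, $p_\ell$ is a distribution. With $Y=nd(v)\cup\{v\}$, formula (3) shows that $p_\ell(v|x_{nd(v)})$ equals $q_v(\cdot|x_{pa(v)})$ if $v\notin J$, and $\ell(v|x_{J\cap nd(v)})$ if $v\in J$. Both lie in $\mathbf K_v(x_{pa(v)})$. Since $p_\ell$ is linear in $\ell$, the set $\mathbf M$ of all $p_\ell$ is a credal subset of $\mathbf N$.

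It remains to show that $\mathbf M$ satisfies every cut $(B,C|A)$. Let $Y=A\cup B\cup C$. Move to $B$ every node of $A\cap H$ with a parent in $B\setminus H$, and to $C$ every node of $A\cap H$ with a parent in $C\setminus H$. By (2), a family that meets the enlarged $B$ already met $B$, and likewise for $C$. So we obtain a cut of which the original one is a consequence. We may thus assume that all parents of $A\cap H$ outside $H$ lie in $A$.

Fix $a$. Let $I$ be the set of those nodes of $H\cap Y$ whose parents in $A\setminus H$ agree with $z$. By (2), $I$ is ancestral in the subgraph on $H$, so $(B\cap I,C\cap I|A\cap I)$ is a cut there. Moreover, $J\cap Y\subseteq I$ and $J\cap A=I\cap A$. The set $J\cap B$ depends only on $a,b$, and $J\cap C$ only on $a,c$.

Put $\Lambda=\mathbf D(G^z[H])(B\cap I|a_{A\cap I})$. For $\pi\in\Lambda$, let $\Psi(\pi)$ be the distribution of $B$ proportional to

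$$\pi(b_{J\cap B})\prod q_v(x_v|x_{pa(v)}),$$

where the product is over those $v\in Y\setminus J$ whose family meets $B$. The map $\Psi$ does not involve $c$, and it is linear up to normalization. The remaining factors $q_v$ in (3) do not involve $b$. Therefore

$$p_\ell(B|a,c)=\Psi\big(\ell(B\cap I|a_{A\cap I},c_{J\cap C})\big)\in\Psi(\Lambda).$$

Let $\pi$ be an extreme point of $\Lambda$, and choose $\ell$ with $\ell(B\cap I|a_{A\cap I})=\pi$. By Lemma 3.1a, $p_\ell(B|a,c)=\Psi(\pi)$ for every $c$, so $p_\ell(B|a)=\Psi(\pi)$. By convexity, $\mathbf M(B|a)\supseteq\Psi(\Lambda)\supseteq\mathbf M(B|a,c)$. Lemma 3.1b completes the proof. ∎

**Corollary 4.1.** *Let $T$ be ancestral.*

*a) The marginal of $\mathbf D(G)$ on $T$ is $\mathbf D(G[T])$. Multiplying an element of $\mathbf D(G[T])$ by compatible factors $q_v$, $v\notin T$, gives an element of $\mathbf D(G)$.*

*b) $\mathbf D(G)(V\setminus T|x_T)\subseteq\mathbf D(G^{x_T}[V\setminus T])$.*

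*Proof.* The marginal in a) and the conditional set in b) lie in the main natural extensions of the respective subnetworks. A cut of $G[T]$ is a cut of $G$. A cut $(B,C|A)$ of the subgraph on $V\setminus T$ gives the cut $(B,C|A\cup T)$ of $G$. So both sets satisfy the d-separations of their subnetworks, which gives b) and one inclusion in a). The rest is Lemma 4.1 with $H=T$. ∎

## 5. A finite recursion for the natural extension under d-separation

**Theorem 5.1.** *Suppose that $G\in\mathcal S$ or that $G$ has at most four nodes. Then $\mathbf D(G)$ consists exactly of those $p\in\mathbf N$ for which:*

*1) $p(B|a,c)\in\mathbf D(G[Y])(B|a)$ for all $a,c$, whenever $(B,C|A)$ is a d-separation with $B\neq\emptyset$ and $Y=An(A\cup B)\ne V$;*

*2) $p(V\setminus T|x_T)\in\mathbf D(G^{x_T}[V\setminus T])$ for all $x_T$, whenever $T$ is ancestral and $\emptyset\ne T\ne V$.*

*All networks on the right have fewer nodes and satisfy the same hypothesis. If the local sets are polytopes, then $\mathbf D(G)$ is a polytope. If they are rational polytopes, then it is rational and computable.*

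*Proof.* Both conditions are necessary by Corollary 4.1. For sufficiency we apply Proposition 4.1b to the set of all $p\in\mathbf N$ satisfying them.

It is enough to consider cuts $(B,C|A)$ with $B,C\neq\emptyset$ in which every node of $A$ lies in a family that meets $B$ (families of nodes of $A\cup B\cup C$ are meant). Any other node of $A$ can be moved to $C$. If $An(A\cup B)\ne V$, then condition 1) and Corollary 4.1a give a witness in $\mathbf D$. So assume $An(A\cup B)=V$. Then $A\cup B\cup C=V$.

Let $P$ be the set of nodes outside $C$ that have a parent in $C$. Their families miss $B$, so $P\subseteq A$. Each $w\in P$ therefore has a child whose family meets $B$ and misses $C$. Hence $w$ is screening. Every node of $C$ is an ancestor of a node outside $C$, and so of a node of $P$.

Put $T=An(P)$ and $H=V\setminus T$. Then $C\subseteq T$, and no node of $H$ has a parent in $C$. We claim that:

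(i) $B\subseteq H$;

(ii) for every instantiation $z$ of the parents of $H$ in $T$ and every $\ell\in\mathbf D(G^z[H])$, there is $p'\in\mathbf D$ with $p'(H|x_T)=\ell$ for all $x_T$ extending $z$.

*The case $G\in\mathcal S$.* A proper ancestor of $w\in P$ cannot have the same parents as $w$, by acyclicity. So it is not screening. Every directed path to $w$ can then be shortened to a single arc. Thus $T$ is the union of the families of the nodes of $P$, which gives (i).

If $h\in H$ has a parent in $T$, then $h$ has a common ancestor with some $w\in P$. The parents of $w$ meet $C$, and those of $h$ do not. So $h$ is not screening, and Lemma 4.1 gives (ii).

*The case $|V|\le4$.* Suppose a node of $B$ is an ancestor of $w\in P$. On a directed path from it to $w$, the last node of $B$ is followed by a node of $A$ other than $w$. Then $w$ has proper ancestors in each of $A$, $B$, $C$, and it has a child. This requires five nodes, so (i) holds.

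Since $T$ meets both $C$ and $P$, we have $|H|\le2$. If there is no arc in $H$, its nodes are childless and Lemma 4.1 gives (ii). Otherwise $H$ consists of two adjacent nodes. Then $\ell$ is a compatible Bayesian network of $G^z[H]$, and it extends to one of $G$. This again gives (ii).

Now fix $p,a,c$. By (i), $a$ and $c$ determine $x_T$, and $a$ alone determines $z$. By condition 2), we may apply (ii) to $\ell=p(H|x_T)$. For every $c'$ we obtain

$$p'(B|a,c')=\ell(B|a_{A\cap H})=p(B|a,c).$$

So $p'$ is a witness. The statements on polytopes follow by induction on $|V|$. ∎

**Example 5.1.** Consider a chain $X_1\to\dots\to X_k$ with $k\le4$, and let $\mathbf D_j$ be the extension of its first $j$ nodes. Then $\mathbf D_k$ consists of those $p\in\mathbf N$ for which

$$p(X_1,\dots,X_{j-1}|x_j,\dots,x_k)\in\mathbf D_j(X_1,\dots,X_{j-1}|x_j),\qquad 1<j<k.$$

Indeed, by Example 2.1 only the mirror images of these triples remain to be checked. In them, $B$ consists of the last one or two nodes, and a compatible Bayesian network is a witness.

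## 6. The chain of five nodes

Let $\Pi\subseteq\mathbb R^n$ be a nonempty rational polytope. Let $f_1,\dots,f_m$ be rational affine maps of $\mathbb R^n$, where $n,m\ge1$. The *maximal invariant set* is

$$\Omega=\{\xi:\ f_{i_k}\circ\dots\circ f_{i_1}(\xi)\in\Pi\text{ for all }k\ge0\text{ and all }i_1,\dots,i_k\}.$$

Put $d=2n+2$.

**Theorem 6.1.** *There is a credal network on $U\to W\to X\to Y\to Z$ with rational local polytopes, whose variables take $m+1$, $m+3$, $2d(m+3)$, $d$ and $2$ values, with the following property. For some value $\alpha$ of $W$, some rational affine map $\tau$ into $\mathbb R^d$ and some rational $\varepsilon>0$, the set $\tau(\mathbf D(XYZ|\alpha))$ lies in the half-space*

$$\textstyle\sum_y t_y\le d/2+\varepsilon,$$

*and its intersection with the bounding hyperplane is the image of $\Omega$ under an injective affine map. For fixed $n$ and $m$, all these objects are computable from $\Pi,f_1,\dots,f_m$.*

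We first express $\Omega$ by averages of convex sets, and then make d-separation enforce these averages. Systems of convex sets linked by intersections and averages are familiar from stochastic games with several objectives [2].

Let $W$ take the values $\alpha,\beta,\omega_0,\dots,\omega_m$, and let $U$ take the values $0,\dots,m$. Each value $u$ names a *rule* with one *head* and two *tails*. Rule $0$ has head $\beta$ and tails $\alpha,\omega_0$. Rule $i\ge1$ has head $\alpha$ and tails $\beta,\omega_i$. With $\xi$ ranging over $\Pi$, define polytopes in $\mathbb R^{1+2n}=\mathbb R^{d-1}$:

$$E_\alpha=\{(0,\xi,0)\},\qquad E_\beta=\{(1,0,\xi)\},$$
$$E_{\omega_0}=\{(2,-\xi,2\xi)\},\qquad E_{\omega_i}=\{(-1,2\xi,-f_i(\xi))\}\quad(i\ge1).$$

Define $F^*_\alpha$ and $F^*_\beta$ like $E_\alpha$ and $E_\beta$, but with $\xi\in\Omega$. Put $F^*_{\omega_i}=E_{\omega_i}$ for all $i$.

**Lemma 6.1.** *a) In every rule, each point of the set $F^*$ of the head is the midpoint of points from the sets $F^*$ of the two tails.*

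*b) Let $F_w\subseteq E_w$ for all $w$. Suppose that, in every rule, each point of the set $F$ of the head is a convex combination of points from the sets $F$ of the two tails. Then $F_\alpha\subseteq F_\alpha^*$.*

*Proof.* Part a) follows from the identities

$$(0,\xi,0)=\tfrac12(1,0,f_i(\xi))+\tfrac12(-1,2\xi,-f_i(\xi)),$$
$$(1,0,\xi)=\tfrac12(0,\xi,0)+\tfrac12(2,-\xi,2\xi).$$

In b), the first coordinate forces equal weights, and the other coordinates then force exactly these decompositions. So $(0,\xi,0)\in F_\alpha$ implies $(1,0,f_i(\xi))\in F_\beta$, which implies $(0,f_i(\xi),0)\in F_\alpha$. Iterating gives $\xi\in\Omega$. ∎

**The network.** Below, $\varepsilon>0$ is rational and sufficiently small. Its choice and all constants in $O(\varepsilon)$ depend only on $n$ and $m$. Choose a rational $\rho>0$ such that every $\rho E_w$ lies in the unit $\ell_1$-ball. The formula

$$\gamma(e)=(\tfrac12,\dots,\tfrac12)+\varepsilon\big(\rho e_1,\dots,\rho e_{d-1},\,1-\rho\textstyle\sum_i e_i\big)$$

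defines an affine bijection from $\mathbb R^{d-1}$ onto the hyperplane $\sum_y t_y=d/2+\varepsilon$. Put

$$\Gamma=\{g\in[\tfrac14,\tfrac34]^d:\textstyle\sum_y g_y=d/2\},\qquad \Gamma_w=\operatorname{conv}(\Gamma\cup\gamma(E_w)).$$

Let $Y$ take the values $1,\dots,d$, and $Z$ the values $\pm1$. The values of $X$ are the triples $(w,y,s)$ with $s=\pm1$. We say that such a triple is *owned* by $w$ and *labelled* $y$.

Put $\eta=1/(2d(m+3))$. Define a reference distribution $q=q(u)q(w|u)q(x)q(y)q(z)$ as follows. The variables $U,Y,Z$ are uniform, and $q(x)=(1+s/2)\eta$ for $x=(w,y,s)$. The probability $q(w|u)$ is $2/(m+4)$ for the head of rule $u$, and $1/(m+4)$ for every other $w$.

Each local set consists of the distributions $r$ that are at least one quarter of the corresponding factor of $q$ and obey the following constraints:

- for $U$: no further constraint;
- for $W$ given $u$: the probability of the head of rule $u$ is the sum of the probabilities of its tails;
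- for $X$ given $w$: $r(w,y,-1)=\eta g_y$ and $r(w,y,1)=\eta(1+g_y)$ for all $y$, for some $g\in\Gamma_w$;
- for $Y$ given $x$: the label of $x$ has probability $1/d$;
- for $Z$ given $y$: $|r(1)-1/2|\le\varepsilon$.

These are rational polytopes of positive distributions, and $q$ is compatible with them.

For a distribution $\ell$ of $XYZ$, put

$$\sigma^w_{y,z}(\ell)=\frac d\eta\Big[\ell\big((w,y,1),y,z\big)-\ell\big((w,y,-1),y,z\big)\Big],$$

and define $\tau^w(\ell)\in\mathbb R^d$ by $\sigma^w_{y,1}=\frac12+\varepsilon(1+2\tau^w_y)$.

Suppose $\ell=p(XYZ|u,w)$ with $p\in\mathbf N$. Then $\sigma^w_{y,z}=(1+g_y)\lambda_+(z)-g_y\lambda_-(z)$, where $g\in\Gamma_w$ and $\lambda_\pm$ lie in the local set of $Z$. Hence

$$\sigma^w_{y,z}=\tfrac12+z\varepsilon(1+2\tau^w_y),\qquad \tau^w_y\le g_y\quad\text{for all }y,z. \tag{4}$$

Finally, put $F_w=\{e:\gamma(e)\in\tau^w(\mathbf D(XYZ|w))\}$.

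**Lemma 6.2.** *We have $\sum_y\tau_y^w\le d/2+\varepsilon$ on $\mathbf D(XYZ|w)$, and $F_\alpha\subseteq F_\alpha^*$.*

*Proof.* Since $\mathbf D(XYZ|w)=\mathbf D(XYZ|u,w)$, we may use (4). It gives the inequality, and equality forces $\tau^w=g\in\gamma(E_w)$. Thus $F_w\subseteq E_w$.

Let rule $u$ have head $h$ and tails $j,k$, and let $e\in F_h$. Choose $p\in\mathbf D$ such that $\ell_w=p(XYZ|u,w)$ satisfies $\tau^h(\ell_h)=\gamma(e)$. Fix $y,z$, and take a witness $p'\in\mathbf D$ for $(UWX,Z|Y)$. Then $p(u,w,x,y,z)=\nu\,p'(u,w,x,y)$, with $\nu>0$ independent of $u,w,x$. Subtracting the equations for $x=(w,y,\pm1)$ gives

$$p(u,w)\,\sigma^w_{y,z}(\ell_w)=\nu\,p'(u,w)\quad\text{for all }w.$$

Both $p$ and $p'$ obey the local equation of $W$ given $u$. With $\theta=p(u,j)/p(u,h)\in(0,1)$, which does not depend on $y$, it follows that

$$\tau^h(\ell_h)=\theta\,\tau^j(\ell_j)+(1-\theta)\,\tau^k(\ell_k).$$

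The left side lies on the bounding hyperplane, so both vectors on the right do as well. Hence $e$ is a convex combination of points of $F_j$ and $F_k$. Now apply Lemma 6.1b. ∎

For the reverse inclusion we need a supply of witnesses. Replace every $\Gamma_w$ by $\Gamma$, and make $Z$ precise and uniform. The resulting network depends only on $n$ and $m$. Its extensions satisfy $\mathbf N^\circ\subseteq\mathbf N$ and $\mathbf D^\circ\subseteq\mathbf D$.

**Lemma 6.3.** *a) The distributions $q(U|w)$ and $q(UW|x)$ are interior points of $\mathbf D^\circ(U|w)$ and $\mathbf D^\circ(UW|x)$, relative to the full probability simplices.*

*b) Every $p\in\mathbf N^\circ$ sufficiently close to $q$ lies in $\mathbf D^\circ$.*

*Proof.* The claim on $q(U|w)$ follows by varying the factor $q(u)$.

Let $x$ be owned by $w_0$, and let $\pi$ be close to $q(UW|x)=q(UW)$. Put

$$r(u)=\frac{\pi(u,w_0)}{\theta\, q(w_0|u)},\qquad \kappa(x|u,w)=\frac{q(x)\,\pi(u,w)}{\theta\, r(u)\,q(w|u)},$$

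where $\theta$ normalizes $r$. For $w=w_0$ we get $\kappa(x|u,w)=q(x)$, and we take $\kappa(\cdot|u,w_0)=q(X)$. For $w\ne w_0$, we let $\kappa(\cdot|u,w)$ agree with $q(X)$ elsewhere, except at one further value not owned by $w$, which restores the total mass.

The distribution $r(u)q(w|u)\kappa(\cdot|u,w)$ obeys the local constraints and is close to $q(UWX)$. Its conditional distribution given $x$ is $\pi$. By Example 5.1, the first claim and Corollary 4.1a, it is the marginal of an element of $\mathbf D^\circ$. This proves a).

In b), the marginal of $p$ on $UWXY$ meets the conditions of Example 5.1, by a). Since $Z$ is uniform and independent of the other variables, Corollary 4.1a applies. ∎

**Lemma 6.4.** *We have $F^*_\alpha\subseteq F_\alpha$.*

*Proof.* For each $w$, let $L_w$ consist of the following distributions $\ell=\kappa(x)q(y)\lambda(z|x,y)$ of two kinds.

- *Plain distributions.* For $t\in[-1,0]^d$, take $\kappa=q(X)$ and $\lambda(z|x,y)=\frac12+z\varepsilon(1+2t_y)$. Then $\tau^w(\ell)=t$.
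- *Boundary distributions.* For $e\in F_w^*$, define $\kappa$ on the values owned by $w$ by means of $g=\gamma(e)$. Elsewhere take $\kappa=q(X)$, but subtract $2\eta\varepsilon$ at one value. Put $\lambda(z|x,y)=\frac12+sz\varepsilon$ if $x=(w,y,s)$, and $\lambda=\frac12$ otherwise. Then $\tau^w(\ell)=\gamma(e)$.

Let $\mathbf M$ consist of all $p=q(u,w)\,\ell_{u,w}(x,y,z)$ with $\ell_{u,w}\in L_w$ such that, for each $u$, the vector $\tau^w(\ell_{u,w})$ at the head of rule $u$ is the midpoint of those at its tails. Then $\mathbf M\subseteq\mathbf N$, and $p=q+O(\varepsilon)$ on $\mathbf M$.

*Every $\ell\in L_w$ equals $p(XYZ|w)$ for some $p\in\mathbf M$.* Put $\ell_{u,w}=\ell$ for all $u$, and choose the remaining distributions separately for each $u$:

- If $\ell$ is plain, use $\ell$ everywhere.
- If $\ell$ is a boundary distribution and $w$ is the head of rule $u$, use boundary distributions at the tails, chosen by Lemma 6.1a.
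- If $\ell$ is a boundary distribution with $\tau^w(\ell)=g$ and $w$ is a tail, use plain distributions with $t_y=-1$ at the other tail and $t_y=(g_y-1)/2$ at the head.

In all positions still unassigned, use $q(XYZ)$.

It therefore suffices to prove $\mathbf M\subseteq\mathbf D$. By Proposition 4.1b, we need witnesses for $p\in\mathbf M$ for the triples (1) and their mirror images.

*1. The triple $(XYZ,U|W)$.* We have just constructed a witness in $\mathbf M$.

*2. The triples $(YZ,UW|X)$ and $(Z,UWX|Y)$.* A compatible Bayesian network is a witness, as in Example 5.1.

*3. The triples $(U,XYZ|W)$ and $(UW,YZ|X)$.* The conditional distributions in question are within $O(\varepsilon)$ of $q(U|w)$ and $q(UW|x)$. So Lemma 6.3a applies.

*4. The triple $(UWX,Z|Y)$.* Fix $y,z$, and write $\sigma_{u,w}=\sigma^w_{y,z}(\ell_{u,w})=\frac12+O(\varepsilon)$. Let $r(u,w)$ be the distribution proportional to $q(u,w)\sigma_{u,w}$. By (4) and the midpoint condition, it obeys the local equations of $W$. For each $u,w$, put

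$$\varphi(x)=d\,\ell_{u,w}(x,y,z)/\sigma_{u,w}=q(x)+O(\varepsilon).$$

By the definition of $\sigma$, we have $\varphi(w,y,1)-\varphi(w,y,-1)=\eta$.

Construct $\kappa'(\cdot|u,w)$ from $q(X)$ in three moves, using a fixed label $y'\ne y$. First, replace the probabilities of all values labelled $y$ by $\varphi$. Second, shift the probabilities of $(w,y',\pm1)$ by a common amount, so that the parameter $g$ lies in $\Gamma$. Third, restore the total mass at a value labelled $y'$ that is not owned by $w$. All changes are $O(\varepsilon)$.

Next put $k'(y|u,w,x)=\varphi(x)/(d\,\kappa'(x|u,w))$. This is $1/d$ if $x$ is labelled $y$, and $1/d+O(\varepsilon)$ in general. Give the other values of $Y$ probability $1/d$, except for one value, different from the label of $x$, which restores the total mass.

The distribution $p'=r\,\kappa'\,k'\,q(Z)$ lies in $\mathbf N^\circ$ and equals $q+O(\varepsilon)$. So $p'\in\mathbf D$ by Lemma 6.3b. As a function of $u,w,x$,

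$$p'(u,w,x,y)\ \propto\ q(u,w)\,\sigma_{u,w}\,\varphi(x)\ \propto\ p(u,w,x,y,z).$$

Hence $p'$ is a witness.

*5. The triple $(X,UZ|WY)$.* With $p'$ from step 4,

$$p(X|u,w,y,z)=p'(X|u,w,y)\in\mathbf D(X|u,w,y)=\mathbf D(X|w,y).$$

*6. The triple $(UZ,X|WY)$.* Fix $w,x,y$. Put $\lambda_u(z)=p(z|u,w,x,y)$, and let $r(u)$ be proportional to $q(u)p(x|u,w)$. Define

$$p^*(u,w',x',y',z)=r(u)\,q(w'|u)\,q(x')\,q(y')\,\lambda_u(z).$$

Then $p^*\in\mathbf N$ and $p^*(UZ|w,y)=p(UZ|w,x,y)$. It remains to see that $p^*\in\mathbf D$.

Conditionally on any value of $U$, the distribution $p^*$ agrees with a compatible Bayesian network. The same holds conditionally on any value of $Z$, because this only changes $r$ by $O(\varepsilon)$. These networks are witnesses for the seven triples whose second set contains $U$ or $Z$. For the remaining triple $(UZ,X|WY)$, the distribution $p^*$ is its own witness, since $X$ is independent of the other variables. So $p^*\in\mathbf D$ by Proposition 4.1b. ∎

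*Proof of Theorem 6.1.* Take $\tau=\tau^\alpha$. By Lemmas 6.2 and 6.4, the intersection with the bounding hyperplane is $\{\gamma(0,\xi,0):\xi\in\Omega\}$. For fixed $n$ and $m$, the number $\varepsilon$ is a constant, and the rest of the construction is explicit. ∎

We use the following result of Rote [9, Theorem 1a]. Given four rational stochastic $7\times7$ matrices and a rational probability vector $\xi_0$, it is undecidable whether some finite product $R$ of the matrices, possibly empty, satisfies $(\xi_0R)_1>1/7$.

**Corollary 6.1.** *Consider credal networks on the chain of five nodes, with rational local polytopes of positive distributions.*

*a) For some such network, whose variables take $2,4,64,8,2$ values, the set $\mathbf D$ is not semialgebraic. In particular, it is not a polytope, and $\mathbf D\ne\mathbf N_k$ for every $k$.*

*b) It is undecidable whether the upper expectation over $\mathbf D$ of a given rational function of the variables is zero. This holds even if the variables take $6,8,256,16,2$ values.*

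*c) Failure of semialgebraicity and undecidability also occur on every graph containing a directed path $U\to W\to X\to Y\to Z$ for which the triples (1) are d-separations of the graph. This includes every polytree with a directed path of five nodes.*

*Proof.* a) Take $\Pi=\{\xi\in[0,1]^3:\xi_1-\xi_2+\xi_3\ge0\}$ and the single map $f_1(\xi)=(\xi_1,\xi_2/2,\xi_3/4)$. For $s,t\in[0,1]$, we have $(s,t,1)\in\Omega$ iff

$$s\ \ge\ t2^{-k}-4^{-k}=t^2/4-(t/2-2^{-k})^2\quad\text{for all }k\ge0.$$

For $t\in(0,1]$, the least such $s$ equals $t^2/4$ exactly when $t\in\{1,\frac12,\frac14,\dots\}$. If $\mathbf D$ were semialgebraic, then $\Omega$ and this set of values $t$ would be semialgebraic, by the Tarski–Seidenberg theorem. But a countably infinite subset of $\mathbb R$ is not semialgebraic.

b) Let $\Pi$ be the set of probability vectors in $\mathbb R^7$ with $\xi_1\le1/7$. Let $f_1,\dots,f_4$ be multiplication by the four matrices, and let $f_5$ be the constant map $\xi_0$. Then $\Omega\ne\emptyset$ iff $\xi_0\in\Omega$, that is, iff no product exceeds the threshold. The quantity

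$$p(W=\alpha)\Big(\textstyle\sum_y\tau_y\big(p(XYZ|\alpha)\big)-d/2-\varepsilon\Big)$$

is linear in $p$, so it is the expectation of a rational function of the variables. By Theorem 6.1, its maximum over $\mathbf D$ is zero iff $\Omega\neq\emptyset$.

c) Give the nodes outside the path precise uniform local sets. Let the local sets on the path depend only on the preceding node of the path. The marginal of $\mathbf D(G)$ on the path lies in the main natural extension of the chain, and it satisfies (1) and the mirror images. So it is contained in the set $\mathbf D$ of the chain.

Conversely, a d-separation of $G$ restricts to one of the chain. So the product of that set with the uniform distribution of the other nodes lies in $\mathbf D(G)$. The marginal is therefore exactly the set $\mathbf D$ of the chain, and a) and b) transfer. ∎

## 7. Concluding remarks

For finite variables and positive local probabilities, the main natural extension is the first term of a decreasing sequence whose limit is the natural extension under d-separation. On the class $\mathcal S$, and on all graphs with at most four nodes, Theorem 5.1 replaces this limit by a finite recursion. With rational local polytopes, exact inference on these graphs reduces to linear programming, although we make no claim that the programs are small.

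Theorem 5.1 and Corollary 6.1 together show that a chain yields a polytope for all local polytopes iff it has at most four nodes. Among rooted trees, height at most two always gives a polytope, and height at least four does not. We leave open the classification of the remaining graphs, including rooted trees of height three. The undecidability result concerns exact values, and it does not decide whether upper expectations can be approximated to a prescribed accuracy.
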